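# Zeroth-Order Optimization with Noisy Rankings: Minimax Complexity and the Loss of Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact comparisons, a smooth convex function on $\mathbb R^d$ can be minimized in $\widetilde O(d\min\{\sqrt\kappa,d\})$ queries, where $\kappa=LR^2/\epsilon$. Human feedback is not exact. We study top-$k$ rankings of $m$ points drawn from a Plackett–Luce model with sensitivity $\beta\le\sqrt d$. When the evaluator responds to ratios of losses, as in Weber's law, we prove that every algorithm needs

$$\Omega\Big(\frac{d^3}{k\beta^2}\log\Big(1+\frac\kappa d\Big)\Big)$$

queries. This holds for every $m$, already on convex quadratics. Noise therefore rules out acceleration and makes ill-conditioned problems cubic in the dimension.

For $k\le d$ we give matching algorithms. If $\kappa\le d$, ZO-RankSGD attains the bound up to a constant. If $\kappa>d$, a new variable-metric method attains it up to logarithms: on all smooth convex functions when $\beta=O(1)$, and for all $\beta\le\sqrt d$ on functions of bounded growth degree. For the Bradley–Terry link we prove that the minimax complexity is $\Theta(d^2\kappa/(k\beta^2))$ when $\kappa\le\sqrt d$. The lower bounds come from applying Hardy's inequality to the posterior distribution of the unknown curvature.

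## 1 Introduction

Tang, Rybin and Chang (2024) introduced optimization with an $(m,k)$-ranking oracle to model a person who steers a search by ordering candidates. They proved that their algorithm, ZO-RankSGD, converges when every ranking is correct. They asked for a theory of noisy rankings, and for the best choice of $m$ and $k$.

Exact comparisons are now known to permit accelerated rates on smooth convex functions. The algorithms that achieve them compare almost identical points, which people cannot do reliably. We ask what can be achieved by any algorithm when close candidates are hard to tell apart.

**Problem formulation.** Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with a minimizer $x^*$ satisfying $\|x^*\|\le R$. Write $f^*=f(x^*)$ and $\kappa=LR^2/\epsilon$.

**Definition 1** (Noisy $(m,k)$-ranking oracle; Luce, 1959; Plackett, 1975). Let $1\le k<m$, and let $V:\mathbb R^d\to\mathbb R$ be a score. A query is a list of at most $m$ points, with repetitions allowed. The oracle picks an entry $x$ with probability proportional to $e^{-V(x)}$, removes it, and repeats. It returns the first $k$ picks. Equivalently, it sorts the numbers $E_ie^{V(x_i)}$, where the $E_i$ are fresh independent standard exponential variables.

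We consider two links between the objective and the score:

$$\text{Weber: } V=\beta\log(f-f^*+\tau),\qquad\qquad \text{linear: } V=\beta f/\epsilon .$$

Here $\tau\in[\epsilon,2\epsilon]$ is a threshold of perception. For both links, $\beta$ is, up to a constant, the log-odds of preferring $x^*$ to a point with gap $\epsilon$.

The algorithm knows the link and $L,R,\epsilon,\beta$, but neither $f^*$ nor $\tau$. It may query anywhere. Let $\mathsf T$ be the least query budget with which some randomized algorithm returns $\hat x$ with $f(\hat x)-f^*\le\epsilon$, with probability at least $9/10$ on every instance.

**Applications.** The linear link is the Bradley–Terry model used for reward learning, at inverse temperature $\beta/\epsilon$. The Weber link describes an evaluator who notices relative changes, as in perceptual tasks such as refining an image. Our lower bounds also hold for function values with additive or multiplicative noise (Remark 1).

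### 1.1 Related works

**Exact comparisons.** Zhang and Li (2024) gave a cutting-plane method with $\widetilde O(d^2)$ comparisons. Lobanov et al. (2024) obtained acceleration under strong convexity. Richtárik and Mahran (2026) reached $\widetilde O(d\sqrt\kappa)$ for smooth convex functions, nearly matching the function-value lower bound of Dorn et al. (2026). Their rate survives if each answer is correct with a fixed probability above $1/2$. We show that it does not survive Plackett–Luce noise.

**Noisy comparisons.** Jamieson et al. (2012) treat strongly convex objectives, and Chayti et al. (2026) treat nonsmooth nonconvex ones. For the linear link and $k=1$, Saha et al. (2022, Theorem 5) give the upper bound $O(d^2\kappa/\beta^2)$. Our Theorem 1 extends it to rankings and to the Weber link, and Theorem 3 shows that it is optimal in high dimension. Chumbalov et al. (2024) study a Weber-type oracle for distance in a known metric.

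**Noisy function values.** For additive noise, Shamir (2013) proved a lower bound of order $d^2/\epsilon^2$. Rajaraman and Han (2026) went beyond quadratic dependence on $d$ by hiding the minimizer in a tube around the graph of a random matrix and bounding Fisher information. That construction gives order $d^{5/2}/\epsilon^2$, up to logarithms. Our instances use their tube idea. The new ingredient is a weighted Fisher potential controlled by Hardy's inequality.

**Variable-metric methods.** Algorithm 1 follows the Gaussian online Newton template of Lattimore and György (2023) and Fokkema et al. (2024), which needs function values. One of its two statistics resembles the rank-$\mu$ update of CMA-ES (Hansen, 2016), and rests on a dilation identity of the kind used by Lee and Valiant (2016). The other is a noisy, multiscale form of space dilation, which Shor (1985) analyzed for exact gradients under a growth condition like (1) below.

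**Contributions in this work.** The table lists the resulting complexities for $\beta\le\sqrt d$, $k\le d$, any $m>k$, and $d,\kappa$ above an absolute constant. The growth degree $p$ is defined in (1).

| Feedback | Range | Minimax number of queries |
|---|---|---|
| Exact comparisons (known) | all $\kappa$ | $d\min\{\sqrt\kappa,d\}$, up to logarithms |
| Linear link | $\kappa\le\sqrt d$ | $\Theta\big(d^2\kappa/(k\beta^2)\big)$ |
| Weber link | $\kappa\le d$ | $\Theta\big(d^2\kappa/(k\beta^2)\big)$ |
| Weber link | $\kappa>d$, with $\beta=O(1)$ or $p=O(1)$ | $\widetilde\Theta\big(d^3\log(1+\kappa/d)/(k\beta^2)\big)$ |

1. **Lower bounds for all algorithms** (Theorem 3). To our knowledge, these are the first that rule out acceleration under Plackett–Luce noise, and the first that are cubic in $d$ for a convex problem with noisy rankings.
2. **Matching algorithms** (Theorems 1 and 2). For the Weber link they locate the point where learning the curvature starts to pay: $\kappa\asymp d$.
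3. **The roles of $m$ and $k$.** In these ranges, ranking $k$ items saves a factor $k$. Displaying more than $k+1$ items does not improve the rate, even if $m$ is exponentially large.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm. We write $\|v\|_P^2=v^\top Pv$ for vectors and $\|Z\|_P^2=\operatorname{tr}(ZPZ^\top)$ for matrices. The letters $c,C$ denote positive absolute constants. In our results, a tilde hides powers of $\log d$, $\log(2+1/\beta)$ and $\log\log\kappa$.

**Paper organization.** Section 2 constructs the estimators, Section 3 gives the algorithms, and Section 4 gives the lower bounds. Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Finding slope and curvature from noisy rankings

**Assumption 1.** The function $f$ is as in the problem formulation, $d\ge2$, $\kappa\ge3$ and $0<\beta\le\sqrt d$. In Sections 2 and 3 we also assume $k\le d$, and we rescale so that $L=R=1$, $f^*=0$ and $\epsilon=1/\kappa$.

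We say that $f$ has *growth degree* at most $p\in[1,\infty]$ if

$$\langle\nabla f(x),x-x^*\rangle\le p\,(f(x)-f^*)\quad\text{for all }x. \tag{1}$$

The value $p=\infty$ imposes no condition. Quadratics have $p=2$, however ill-conditioned they are. A convex polynomial of degree $q$ has $p\le q^2$, by the Markov brothers' inequality on the segment from $x^*$ to $x$.

### 2.1 A descent direction

Draw independent $\xi_1,\dots,\xi_{k+1}\sim\mathcal N(0,I)$. One query orders the points $x+\mu\xi_i$ completely. The estimator of Tang et al. (2024) is

$$g(x)=\binom{k+1}{2}^{-1}\sum_{i\text{ ranked before }j}(\xi_j-\xi_i).$$

**Lemma 1.** Let $\gamma\in(0,1/2]$ and $\mu^2=\gamma\epsilon/d$. For either link,

$$\langle\mathbb E g(x),x-x^*\rangle\ge\mu\beta\Big(\frac{c\,f(x)}{f(x)+\epsilon}-\gamma\Big),\qquad \mathbb E\|g(x)\|^2\le\frac{6d}{k}.$$

### 2.2 From comparisons to a quadratic inequality

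This subsection concerns the Weber link, with a known bound $p$. Set $\gamma_0=10^{-6}$ and

$$\rho=\min\Big\{\beta,\max\Big\{1,\frac d{p\beta}\Big\}\Big\},\qquad \ell=C_0\log\frac{d\log\kappa}{\min\{\beta,1\}},\qquad K=\log\frac{2d}{\gamma_0},$$

$$\Gamma=4d\ell,\qquad\lambda=\frac1{d\ell^2},\qquad\nu=\frac\rho{4\Gamma},\qquad\iota=\frac\rho\ell,\qquad r_0=\frac{\iota}{\beta\sqrt\kappa},$$

where $C_0$ is a large constant. We call $x^*$ and $x^*+r_0e_i$, $1\le i\le d$, the *targets*.

Given a center $\bar x$ and a matrix $H\succ0$, use local coordinates $u=H^{1/2}(x-\bar x)$. Draw an *anchor* $X_0\sim\mathcal N(0,I)$. Let $Y(X)\in\{0,1\}$ indicate that $X$ beats $X_0$ in a fresh comparison. Its conditional mean is

$$h(X)=\big(1+e^{V(X)-V(X_0)}\big)^{-1}.$$

Disjoint pairs in a ranking give independent comparisons, so one query supplies at least $k/2$ of these bits.

Put $\omega_u(X)=\langle\nabla h(X),u-X\rangle$. By convexity, this is nonnegative when $u$ represents $x^*$. We estimate two averages of it.

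**A global statistic.** For $X\sim\mathcal N(0,I)$ and Lipschitz $b$, Gaussian integration by parts gives

$$\mathbb E[b\,\omega_u]=\mathbb E[h\,\mathcal L_ub],\qquad \mathcal L_ub=b\,\big(d-\|X\|^2+\langle u,X\rangle\big)+\langle\nabla b,X-u\rangle. \tag{2}$$

Take $b=1+\lambda\langle u,X\rangle$, and draw $d$ independent standard Gaussian points $X_i$. Then

$$\hat\psi(u)=\frac1d\sum_{i=1}^dY(X_i)\Big[d-\|X_i\|^2+\langle u,X_i\rangle\big(1+\lambda(d+1-\|X_i\|^2)\big)+\lambda\big(\langle u,X_i\rangle^2-\|u\|^2\big)\Big]$$

has mean $\mathbb E[b\,\omega_u]$.

**A local statistic.** Draw $Z\sim\mathcal N(0,I)$ and a scale $s$ with $\log s$ uniform on $[-K,0]$. With fresh standard Gaussians $\xi_i$ and $X_i'=\sqrt{1-s^2}\,Z+s\xi_i$, set

$$\hat\varphi(u)=\frac1d\sum_{i=1}^dY(X_i')\big[\langle u-X_i',\xi_i\rangle+sd\big].$$

Integration by parts shows that its mean, given $(X_0,Z,s)$, is the affine function

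$$\varphi(u)=s\,\mathbb E[\omega_u(X_1')\mid X_0,Z,s].$$

Let $\hat\varphi'$ be a second copy, independent of $\hat\varphi$ given $(X_0,Z,s)$. Define

$$\hat q=\nu\,\hat\varphi\,\hat\varphi'-\hat\psi,\qquad D(u)=\iota+\mathbb E\,\omega_u(X),\qquad A=\mathbb E\|\nabla\varphi\|^2 .$$

The quadratic polynomial $\hat q$ costs $3d$ comparisons.

**Lemma 2.** If $u$ represents a target and $\|u\|\le\Gamma$, then $D(u)\ge0$ and $\mathbb E\,\hat q(u)\le-D(u)/4+4\iota$.

**Lemma 3.** If $u^*$ represents $x^*$ and $X\sim\mathcal N(0,I)$, then

$$\mathbb E\frac{f(X)}{f(X)+2\epsilon}\le\frac{6D(u^*)}\beta+6\sqrt{2KA+\gamma_0/2}.$$

**Discussion on Lemma 3.** A comparison with a random anchor has constant variance on average. If that variance comes from the evaluator's noise, the choice probabilities respond to changes in $f$, and $D(u^*)$ is large until the problem is solved. If it comes from variation in $h$, then $h$ has a large local gradient at one of logarithmically many scales, and $A$ is large. The algorithm makes progress in either case.

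## 3 ZO-RankSGD and ZO-RankNewton

ZO-RankSGD iterates $x_{t+1}=x_t-\eta g(x_t)$ from $x_0=0$. We let it return a uniformly chosen iterate among $x_0,\dots,x_{T-1}$. The second method also learns a metric.

> **Algorithm 1: ZO-RankNewton**
>
> Set $\eta=\rho\ell^{-C_1}$ for a large constant $C_1$, and $T=\lceil\Gamma^2/(\gamma_0\eta\rho)\rceil$. Start from $\bar x=0$, $H=I$. Run at most $1+4\log(\Gamma/r_0)$ epochs. Each epoch repeats the following round.
>
> 1. Form $\hat q(u)=u^\top Bu+2v^\top u+\hat q(0)$, with $B$ symmetric, in the current local coordinates. Abort if $\eta\|B\|>1/2$.
> 2. Update simultaneously $\bar x\leftarrow\bar x-\eta H^{-1/2}(I+\eta B)^{-1}v$ and $H\leftarrow H^{1/2}(I+\eta B)H^{1/2}$.
> 3. If $\log\det H$ has grown by at least $2d$ in this epoch, set $H\leftarrow H/4$ and begin the next epoch.
> 4. Otherwise, if this epoch has lasted $T$ rounds, choose one of them uniformly. Return a fresh sample from the Gaussian $\mathcal N(\bar x,H^{-1})$ with which that round began.

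### 3.1 Theoretical guarantees

**Theorem 1.** For either link, ZO-RankSGD with suitable $\mu$ and $\eta$ returns an $\epsilon$-optimal point with probability at least $9/10$ after $O\big(d^2\kappa/(k\beta^2)\big)$ queries.

**Theorem 2.** For the Weber link, Algorithm 1 returns an $\epsilon$-optimal point with probability at least $9/10$ after

$$\widetilde O\Big(\frac{d^3\log\kappa}{k\rho^2}\Big)$$

queries. Each round takes a number of arithmetic operations polynomial in $d$.

**The effective sensitivity.** We have $\rho=\beta$ whenever $\beta\le\max\{1,\sqrt{d/p}\}$, and always $\rho\ge\beta/\min\{p,\max\{1,\beta\}\}$. In particular, for bounded $p$ and $\beta=\sqrt d$ the method uses $\widetilde O(d^2\log\kappa)$ comparisons. This is the order achieved by cutting planes with no noise at all.

## 4 Lower bounds

**Theorem 3.** There are absolute constants $c,C$ such that, for $d,\kappa\ge C$, $0<\beta\le\sqrt d$ and all $1\le k<m$:

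1. For the Weber link, even on convex quadratics,
$$\mathsf T\ge\frac{c\,d^3}{k\beta^2}\log\Big(1+\frac\kappa d\Big).$$
2. For the linear link,
$$\mathsf T\ge\frac{c\,d^2}{k\beta^2}\min\{\kappa,\sqrt d\}.$$

Theorems 1–3 give the table in Section 1.

**Remark 1.** The same bounds hold, with $k=1$, if a query returns the number $V(x)+\mathcal N(0,1)$. This covers function values with log-normal multiplicative noise (part 1) or Gaussian additive noise (part 2). For additive noise of variance $\sigma^2\ge\epsilon^2/d$ and $C\le\kappa\le\sqrt d$, part 2 reads $\Omega(d^2\sigma^2LR^2/\epsilon^3)$.

### 4.1 Hiding the minimizer in a valley

Let $n=\lfloor d/2\rfloor$ and $x=(y,z)\in\mathbb R^n\times\mathbb R^n$, ignoring a coordinate if $d$ is odd. An instance is described by $M\in\mathbb R^{n\times n}$ and $w\in\mathbb R^n$. Put $\delta(x)=\|z-My\|$. The hard quadratic is

$$f(x)=\delta(x)^2+\alpha^2\|y-w\|^2,\qquad\alpha^2\asymp1/\kappa. \tag{3}$$

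Queries reveal much about $w$ only when they are close to the valley $z=My$, and finding such queries requires knowing $M$.

We draw $M$ and $w$ independently, with densities proportional to

$$e^{-n\|M\|_F^2/2}\chi_1(\|M\|)^2\qquad\text{and}\qquad e^{-n\|w\|^2/2}\chi_2(\|w\|^2)^2 .$$

Here $\chi_1,\chi_2$ are fixed Lipschitz cutoffs with values in $[0,1]$. The first equals $1$ on $[0,3]$ and vanishes above $4$. The second equals $1$ on $[0.98,1.02]$ and vanishes outside $[0.95,1.05]$.

**Lemma 4.** There is an absolute constant $c_0>0$ such that the following holds for all large $n$. Suppose that $V(x)$ is continuously differentiable in $(M,w)$, with gradients bounded uniformly in $x$ on the support of the prior. Suppose that, for all $0\preceq P\preceq I$,

$$\|\nabla_MV(x)\|_P^2\le J\frac{\|y\|_P^2}{\delta(x)^2}+J',\qquad\|\nabla_wV(x)\|_P^2\le J''\frac{\|y\|_P^2}{\delta(x)^2}. \tag{4}$$

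If some $\theta\in(0,1/2]$ satisfies $\theta\ge4J/n^2$ and

$$\mathcal E:=e^{20\theta N/n}\,\frac{J''(n^3+NJ')}{\theta n^4}\le c_0,$$

then after $N$ picks from adaptively chosen lists, every estimator satisfies $\mathbb E\|\hat w-w\|^2\ge0.66$.

**Discussion on Lemma 4.** Under Weber noise, a query becomes much more informative as it approaches the valley. Knowledge of $M$ could therefore speed up the acquisition of more knowledge. Hardy's inequality limits this effect: a pick can be close to the valley only if the posterior already holds a proportional amount of Fisher information in the corresponding direction. Discounting that direction by a fraction of order $\beta^2/n^2$ cancels the entire gain. There are $n$ directions, which gives the scale $n^3/\beta^2$.

**Effect of $m$ and $k$.** The argument charges only the points that the oracle picks. Points that are displayed but not picked never enter the bound, which is why $m$ is absent.

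## 5 Conclusion

Plackett–Luce noise changes the form of the complexity of smooth convex optimization. In high dimension, acceleration is impossible and ZO-RankSGD is minimax optimal. Under Weber noise, escaping the linear dependence on $\kappa$ costs order $d^3/(k\beta^2)$ queries.

Our bounds do not meet everywhere. For the Weber link with $\kappa>d$ and both $\beta$ and $p$ large, they can differ by up to $\min\{\beta,p\}^2$, besides logarithms. We also do not determine the complexity for the linear link with $\kappa>\sqrt d$, for $\beta>\sqrt d$, or for $k>d$.

## Appendix

### A Proofs of the lower bounds

We use Hardy's inequality: for $n\ge3$, $\phi\in H^1(\mathbb R^n)$ and $a_0\in\mathbb R^n$,

$$\int\|\nabla\phi(a)\|^2\,da\ge\frac{(n-2)^2}4\int\frac{\phi(a)^2}{\|a-a_0\|^2}\,da .$$

**Proof of Lemma 4.** Condition on the algorithm's random seed. Let $x_t=(y_t,z_t)$ be the $t$-th pick, and let $\pi_t$ be the posterior density of $(M,w)$ after that pick. The function $\sqrt{\pi_t}$ is Lipschitz and compactly supported. Define

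$$Z_t=\nabla_M\log\pi_t,\qquad\zeta_t=\nabla_w\log\pi_t .$$

The Gaussian mass on which the cutoffs equal $1$ tends to $1$, and their gradients are bounded. Hence, for large $n$,

$$\mathbb E\|Z_0\|_F^2\le2n^3,\qquad\mathbb E\|\zeta_0\|^2\le(1.05n)^2 .$$

If entry $i$ is picked with probability $p_i\propto e^{-V_i}$, then $\nabla\log p_i=-(\nabla V_i-\sum_jp_j\nabla V_j)$. So, given $(M,w)$ and the earlier picks, the increments of $Z_t$ and $\zeta_t$ have mean zero. Their second moments in any predictable Euclidean seminorm are at most those of $\nabla_MV(x_t)$ and $\nabla_wV(x_t)$. These are the only properties of the oracle that we use. They also hold for the observation $V(x)+\mathcal N(0,1)$, which gives Remark 1.

*Step 1: discounting.* Put $P_0=I$ and

$$P_t=P_{t-1}-\theta\,\frac{P_{t-1}y_ty_t^\top P_{t-1}}{\|y_t\|_{P_{t-1}}^2},\qquad a_t=\mathbb E\frac{\|y_t\|^2_{P_{t-1}}}{\delta(x_t)^2}.$$

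Both fractions are taken to be zero when $y_t=0$. Then $0\prec P_t\preceq P_{t-1}$ and $\det P_N\ge(1-\theta)^N\ge e^{-2\theta N}$. By orthogonality of the increments and (4),

$$\mathbb E\|Z_t\|^2_{P_{t-1}}\le\mathbb E\|Z_{t-1}\|^2_{P_{t-1}}+Ja_t+J'. \tag{5}$$

*Step 2: Hardy's inequality.* Condition on the first $t$ picks, and suppose $y_t\ne0$. Let $v=P_{t-1}y_t/\|y_t\|^2_{P_{t-1}}$, so that $v^\top y_t=1$. On a fibre $\{M+av^\top:a\in\mathbb R^n\}$ we have $\delta(x_t)=\|z_t-My_t-a\|$ and $\nabla_a\log\pi_t=Z_tv$.

Apply Hardy's inequality to $\sqrt{\pi_t}$ on each fibre, then integrate over the fibres and over $w$. This gives

$$\mathbb E_{\pi_t}\|Z_tv\|^2\ge(n-2)^2\,\mathbb E_{\pi_t}\delta(x_t)^{-2}.$$

Since $\|Z_t\|^2_{P_{t-1}}-\|Z_t\|^2_{P_t}=\theta\|y_t\|^2_{P_{t-1}}\|Z_tv\|^2$, we obtain

$$\mathbb E\|Z_t\|^2_{P_t}\le\mathbb E\|Z_t\|^2_{P_{t-1}}-\theta(n-2)^2a_t. \tag{6}$$

The gradients of $V$ are bounded, so $\mathbb E\|Z_t\|_F^2$ is finite, and (6) shows that $a_t$ is finite. For $n\ge7$ we have $J\le\theta(n-2)^2/2$. Summing (5) and (6) over $t$ yields

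$$\sum_{t=1}^Na_t\le\frac{2(2n^3+NJ')}{\theta(n-2)^2}. \tag{7}$$

*Step 3: information about $w$.* Orthogonality, the relation $P_t\preceq P_{t-1}$ and (4) give

$$\mathbb E\|\zeta_N-\zeta_0\|_{P_N}^2\le J''\sum_ta_t .$$

All eigenvalues of $P_N$ are at most $1$, so at most $n/10$ of them are below $e^{-20\theta N/n}$. Let $\Pi$ project onto the remaining eigenspaces. By (7), if $c_0$ is small enough,

$$\mathbb E\|\Pi(\zeta_N-\zeta_0)\|^2\le C\mathcal En^2\le(0.05n)^2 .$$

Thus $\mathbb E\|\Pi\zeta_N\|^2\le(1.1n)^2$.

Both $\Pi$ and $\hat w$ are functions of the observations. Integrating by parts under $\pi_N$, as in the van Trees inequality (Gill and Levit, 1995), gives

$$0.9n\le\mathbb E\operatorname{tr}\Pi=\mathbb E\langle\hat w-w,\Pi\zeta_N\rangle\le1.1n\,\big(\mathbb E\|\hat w-w\|^2\big)^{1/2}.$$

Finally, $(9/11)^2>0.66$. ∎

**Proof of Theorem 3.** By rescaling, $\mathsf T$ depends on $L,R,\epsilon$ only through $\kappa$. Our instances have smoothness and radius bounded by absolute constants $L_0$ and $R_0$. Set $\alpha^2=10L_0R_0^2/\kappa$ and $\epsilon=\alpha^2/10$. We may assume $\alpha\le1/2$.

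In both constructions $x^*=(w,Mw)$, so $\|x^*\|^2<20$, and

$$f(x)-f^*\ge\alpha^2\|y-w\|^2. \tag{8}$$

Suppose that an algorithm succeeds with probability $9/10$ using $T$ queries. It sees at most $N=kT$ picks, and we pad with picks from the list $\{0\}$ if necessary. Let $\hat w$ be the projection of its output $\hat y$ onto the ball of radius $\sqrt{1.05}$. By (8),

$$\mathbb E\|\hat w-w\|^2\le0.1+0.1\cdot4.2<0.66 .$$

It therefore suffices to verify the hypotheses of Lemma 4 for $N$ below the claimed bounds. Put

$$f_1=\alpha^2\big(\|y\|^2-2\langle y,w\rangle+1.15\big)=\alpha^2\|y-w\|^2+\tau,\qquad\tau=\alpha^2(1.15-\|w\|^2)\in[\epsilon,2\epsilon].$$

Below, $C_2$ is a large constant, fixed before the lower limits on $d$ and $\kappa$.

*Weber link.* Use (3) with this $\tau$, so that $V=\beta\log(\delta^2+f_1)$. Then

$$\nabla_MV=-\frac{2\beta(z-My)y^\top}{\delta^2+f_1},\qquad\nabla_wV=-\frac{2\beta\alpha^2y}{\delta^2+f_1}.$$

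These are bounded uniformly in $x$, because $f_1\ge\alpha^2(\|y-w\|^2+0.1)$. Since $(\delta^2+f_1)^2\ge\max\{\delta^4,4\epsilon\delta^2\}$, condition (4) holds with $J=4\beta^2$, $J'=0$ and $J''=10\beta^2\alpha^2$.

Let

$$\Lambda=\log\Big(1+\frac1{n\alpha^2}\Big),\qquad\theta=\frac{C_2\beta^2}{n^2\min\{1,\Lambda\}}.$$

Then $\theta\ge4J/n^2$. As $\beta^2\le3n$, we also have $\theta\le6C_2\max\{1/n,\alpha^2\}\le1/2$. If $N\le n^3\Lambda/(20C_2\beta^2)$, then

$$\mathcal E\le\frac{10}{C_2}\cdot\frac{e^{\max\{1,\Lambda\}}\min\{1,\Lambda\}}{e^\Lambda-1}\le\frac{10e}{C_2}\le c_0 .$$

Since $\Lambda\asymp\log(1+\kappa/d)$, part 1 follows.

*Linear link.* Define the smooth maximum

$$S(a,b)=a+\int_0^{b-a}\min\{1,t_+/\alpha^2\}\,dt .$$

It is convex, nondecreasing in each argument, and lies between $a$ and $\max\{a,b\}$. It equals $a$ when $b\le a$, and equals $b-\alpha^2/2$ when $b\ge a+\alpha^2$. Set

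$$f_2=\alpha\sqrt{\alpha^2+\delta^2}-\alpha^2,\qquad f_3=\alpha(\|x\|^2-20),\qquad f=S(S(f_1,f_2),f_3).$$

Then $f$ is convex, $f\ge f_1$ and $f(x^*)=f_1(x^*)$, which proves (8).

Outside a ball of constant radius, $f=f_3-\alpha^2/2$, which does not depend on $(M,w)$. Inside that ball, each $f_i$ has gradient $O(\alpha)$ and Hessian $O(1)$, while $\nabla S$ is $O(\alpha^{-2})$-Lipschitz. So $f$ is $O(1)$-smooth.

For $V=\beta f/\epsilon$ we get $\|\nabla_MV\|_F\le C\beta/\alpha$. Moreover, $\nabla_wV$ equals $y$ times a scalar of size at most $20\beta$. It vanishes unless $x$ is in the ball and $f_2\le f_1+\alpha^2$, which forces $\delta\le C\alpha$. So (4) holds with $J=0$, $J'=C\beta^2/\alpha^2$ and $J''=C\beta^2\alpha^2$.

Let $Q=\min\{\alpha^{-2},\sqrt n\}$ and $\theta=C_2\beta^2/(nQ)\le3C_2/Q\le1/2$. If $N\le n^2Q/(C_2\beta^2)$, then $\theta N\le n$ and

$$\mathcal E\le C\Big(\frac{\alpha^2Q}{C_2}+\frac{Q^2}{C_2^2n}\Big)\le c_0 .$$

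This proves part 2. ∎

### B Proofs for ZO-RankSGD

**Proof of Lemma 1.** Write $x_i=x+\mu\xi_i$, $V_i=V(x_i)$ and $t=f(x)/\epsilon$. By symmetry and Gaussian integration by parts,

$$\mathbb Eg=\mathbb E\Big[\tanh\Big(\frac{V_1-V_2}2\Big)(\xi_1-\xi_2)\Big]=\mu\,\mathbb E[U\,\nabla V(x_1)],\qquad U=\operatorname{sech}^2\frac{V_1-V_2}2 .$$

We have $\nabla V=(\beta/\epsilon)\chi\nabla f$, where $\chi=1$ for the linear link and $\chi=\epsilon/(f+\tau)\le1$ for the Weber link. Convexity and smoothness give $\langle\nabla f(x_1),x-x^*\rangle\ge f(x)-\mu^2\|\xi_1\|^2/2$. Hence

$$\langle\mathbb Eg,x-x^*\rangle\ge\mu\beta\big(t\,\mathbb E[U\chi(x_1)]-\gamma/2\big).$$

Let $\sigma^2=\operatorname{Var}V_1$. We have $\mathbb Ef(x_1)\le(1+t)\epsilon$, $\|\nabla f\|^2\le2f$ and $\beta^2\le d$. The Gaussian Poincaré inequality therefore gives $\sigma^2\le2\gamma\,\mathbb E[\chi^2f]/\epsilon$. This is at most $1+t$ for the linear link and at most $1$ for the Weber link.

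With probability at least $1/2$, both $|V_1-\mathbb EV_1|\le2\sigma$ and $f(x_1)\le4(1+t)\epsilon$. Cover this range of scores by at most $4\sigma+1$ unit intervals. By Cauchy–Schwarz, with probability at least $1/(16\sigma+4)$, the points $x_1$ and $x_2$ both have these properties and their scores lie in the same interval. On that event $U\ge3/4$, and $\chi(x_1)\ge1/(4t+6)$ for the Weber link. So $\mathbb E[U\chi(x_1)]\ge c/(1+t)$ for both links, which proves the first claim.

For the second claim, $\|\mathbb Eg\|^2\le2$. Also, $g$ is an average over matchings of means of $\lfloor(k+1)/2\rfloor$ independent terms, each with second moment $2d$. Thus $\mathbb E\|g-\mathbb Eg\|^2\le4d/k$. ∎

**Proof of Theorem 1.** Take $\eta=\sqrt{k/(6dT)}$. Telescoping $\|x_t-x^*\|^2$ and using Lemma 1 gives

$$\frac cT\sum_{t<T}\mathbb E\frac{f(x_t)}{f(x_t)+\epsilon}\le\gamma+\frac1{\mu\beta}\sqrt{\frac{6d}{kT}}.$$

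For $T=\lceil6d^2\kappa/(\gamma^3k\beta^2)\rceil$, the right side is at most $2\gamma$. The output therefore fails with probability at most $4\gamma/c$. Choose $\gamma$ to be a small constant. ∎

### C Proofs for ZO-RankNewton

In the original coordinates, $\omega_{u^*}=\beta h(1-h)\langle\nabla f,x-x^*\rangle/(f+\tau)$. Also $\|\nabla V\|\le\beta\sqrt{2f}/(f+\epsilon)\le\beta\sqrt\kappa$. So for every target $u$,

$$\beta h(1-h)\frac f{f+2\epsilon}\le\omega_{u^*}\le\frac{\beta p}4,\qquad|\omega_u-\omega_{u^*}|\le\iota. \tag{9}$$

**Proof of Lemma 2.** Write $D=D(u)$. By (9), $\omega_u\ge-\iota$. Hence $D\ge0$ and $\mathbb E|\omega_u|\le D+\iota$.

*The global statistic.* Let $b_\pm$ be the positive and negative parts of $\frac12+\lambda\langle u,X\rangle$. Since $\lambda\Gamma=4/\ell$, we have $\mathbb Eb_+\le1$ and $\mathbb P(b_->0)\le e^{-\ell^2/128}$. By (2) and Cauchy–Schwarz,

$$|\mathbb E[b_-\omega_u]|\le\mathbb E|\mathcal L_ub_-|\le C\Gamma e^{-\ell^2/256}\le\iota .$$

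Therefore

$$\mathbb E\hat\psi(u)=\mathbb E\big[(\tfrac12+b_+-b_-)\omega_u\big]\ge D/2-5\iota/2 .$$

*The local statistic.* If $\rho>1$, then $\rho p\beta\le d$, and (9) gives $\nu|\varphi(u)|\le\nu(\beta p/4+\iota)\le1/4$.

If $\rho\le1$, note that the bracket in the definition of $\hat\varphi$ has conditional mean zero. So $h$ may be replaced by $h-\frac12$ when computing $\varphi$. This gives

$$|\varphi(u)|\le\tfrac12\big(\Gamma+\|Z\|+\sqrt{2d}\big).$$

Thus $\nu|\varphi(u)|\le1/4$ unless $\|Z\|>\Gamma/2$. That event has probability at most $e^{-\ell^2/2}$ and contributes at most $C\Gamma e^{-\ell^2/4}\le\iota$ to $\nu\,\mathbb E\varphi(u)^2$.

The point $X_1'$ is standard Gaussian and independent of $X_0$, so $\mathbb E|\varphi(u)|\le\mathbb E|\omega_u|$. In both cases,

$$\nu\,\mathbb E[\hat\varphi(u)\hat\varphi'(u)]=\nu\,\mathbb E\varphi(u)^2\le(D+\iota)/4+\iota .$$

Subtracting the bound on $\mathbb E\hat\psi(u)$ proves the lemma. ∎

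**Proof of Lemma 3.** First fix the anchor, and let $\bar h=\mathbb Eh(X)$. Let $F(s)=\mathbb E[h(X)h(X')]$, where $X,X'$ are standard Gaussian with correlation $1-s^2$.

We have $\nabla\varphi=s\,\mathbb E[\nabla h(X_1')\mid Z,s]$. The derivative of $\mathbb E[h(X)h(X')]$ with respect to the correlation is $\mathbb E\langle\nabla h(X),\nabla h(X')\rangle$. It follows that $\mathbb E_Z\|\nabla\varphi\|^2=-sF'(s)/2$. Averaging over $s$ gives

$$2K\,\mathbb E_{Z,s}\|\nabla\varphi\|^2=F(e^{-K})-\bar h^2 .$$

As $f$ is convex, $h$ is unimodal on every line, with total variation at most $2$. Thus $\mathbb E\|\nabla h\|\le\sum_i\mathbb E|\partial_ih|\le d$. Integrating along the Gaussian rotation from $X$ to $X'$ gives

$$\mathbb Eh^2-F(s)\le\tfrac12\mathbb E|h(X)-h(X')|\le\tfrac12\arccos(1-s^2)\,\mathbb E\|\nabla h\|\le sd .$$

Now average over the anchor as well. Since $e^{-K}d=\gamma_0/2$,

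$$\mathbb E(h-\bar h)^2\le2KA+\gamma_0/2. \tag{10}$$

Next let $X_1,X_2$ be independent standard Gaussian points, and put $w_i=e^{-V(X_i)}$ for $i=0,1,2$. In a ranking of the three points, $X_0$ is last with probability

$$h(X_1)h(X_2)\,\frac{2w_0+w_1+w_2}{w_0+w_1+w_2}\ge h(X_1)h(X_2).$$

By symmetry, $\mathbb E\bar h^2\le1/3$ and $\mathbb E\bar h=1/2$. So $\mathbb E[\bar h(1-\bar h)]\ge1/6$. Using (9) and $|h(1-h)-\bar h(1-\bar h)|\le|h-\bar h|$, we get

$$\frac{D(u^*)}\beta\ge\frac16\,\mathbb E\frac f{f+2\epsilon}-\mathbb E|h-\bar h| .$$

Combine this with (10). ∎

**Proof of Theorem 2.** We choose $C_1$ first and $C_0$ afterwards. Other constants depend on neither. For a target with current local coordinates $u$, define

$$\Phi=\|u\|^2-\lambda^{-1}\log\det H .$$

Note that $d/\lambda=\Gamma^2/16$.

*Step 1: one round.* Suppose $\|u\|\le\Gamma$. If the round does not abort, the update replaces $\|u\|^2$ by

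$$\|u\|^2+\eta\big(\hat q(u)-\hat q(0)\big)+\eta^2v^\top(I+\eta B)^{-1}v .$$

Also $\log\det(I+\eta B)\ge\eta\operatorname{tr}B-\eta^2\|B\|_F^2$. Hence

$$\Phi^+-\Phi\le\eta W+\eta^2\big(2\|v\|^2+\|B\|_F^2/\lambda\big),\qquad W=\hat q(u)-\hat q(0)-\operatorname{tr}B/\lambda. \tag{11}$$

The contributions of $\hat\psi$ to the last two terms of $W$ cancel exactly. So

$$W=\hat q(u)-\nu\hat\varphi(0)\hat\varphi'(0)-\frac\nu\lambda\langle\nabla\hat\varphi,\nabla\hat\varphi'\rangle .$$

By Lemma 2, conditionally on the past,

$$\mathbb EW\le-G+4\iota,\qquad G:=\frac{D(u)}4+\frac\nu\lambda A\ge0. \tag{12}$$

*Step 2: moments.* Write $U\lesssim a$ if the conditional $L^\ell$ norm of $U$ is at most $\ell^Ca$. We use two standard facts. A Gaussian polynomial of bounded degree satisfies this bound with $a$ equal to its $L^2$ norm. For martingale differences $U_i$ in a Hilbert space, Burkholder's inequality bounds the $L^\ell$ norm of the largest partial sum by $C\ell\big(\sum_i\|U_i\|_{L^\ell}^2\big)^{1/2}$.

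Each statistic averages $d$ conditionally independent terms, each a bit times a Gaussian polynomial. Consider

$$Y\xi,\qquad YX\big(1+\lambda(d+1-\|X\|^2)\big),\qquad Y(XX^\top-I).$$

By Bessel's inequality, their conditional means have Euclidean or Frobenius norm $O(1)$. Their own norms are $\lesssim\sqrt d$, $\sqrt d$ and $d$, respectively. Averaging reduces fluctuations by a factor $\sqrt d$. So the linear coefficient of $\hat\psi$ has norm $\lesssim1$, its quadratic coefficient has Frobenius norm $\lesssim\lambda\sqrt d$, and $\|\nabla\hat\varphi\|\lesssim1$. In the same way,

$$\hat\varphi(0)\lesssim\sqrt d,\qquad\hat\varphi(u)-\varphi(u)\lesssim\sqrt d,\qquad\hat\varphi(u)\lesssim d,\qquad\hat\psi(u)\lesssim d .$$

We have $\nu\le d^{-1/2}$, and $\nu\varphi(u)\lesssim1$ by the proof of Lemma 2. Hence $\nu\hat\varphi(u)\lesssim1$. All these bounds also hold in $L^{2\ell}$, so Cauchy–Schwarz gives

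$$\|v\|\lesssim1,\qquad\|B\|_F\lesssim d^{-1/2},\qquad W\lesssim d. \tag{13}$$

*Step 3: one epoch.* Suppose that all targets have $\|u\|\le\Gamma/2$ when the epoch begins. This holds for the first epoch. Stop when the epoch ends, or when some target first has $\|u\|>\Gamma$.

Apply Markov's inequality to (13) in each round, and to the stopped martingale $\sum(W-\mathbb EW)$ of each target. Recall that $\eta\le\ell^{-C_1}\sqrt d$. Outside an event of probability $C(T+d)e^{-\ell}$, no round aborts, and (11) and (12) give, for every target and every time $t$ up to the stop,

$$\Phi_t-\Phi_0+\eta\sum_{j<t}G_j\le4\iota\eta T+\ell^C\eta^2T+\ell^C\eta d\sqrt T\le\frac{\Gamma^2}8. \tag{14}$$

For the last inequality, use $T\le2\Gamma^2/(\gamma_0\eta\rho)$. The three terms are then at most constant multiples of $\Gamma^2/\ell$, $\Gamma^2\ell^{C-C_1}$ and $\Gamma^2\ell^{C-C_1/2}$.

One round raises $\log\det H$ by at most $d/2$, so it grows by at most $3d$ within the epoch. By (14),

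$$\|u_t\|^2\le\Gamma^2\big(\tfrac14+\tfrac18+\tfrac3{16}\big)<\Gamma^2 .$$

Thus no target escapes. The reset $H\leftarrow H/4$ restores $\|u\|\le\Gamma/2$ for the next epoch.

*Step 4: the number of queries.* At the start of an epoch, the targets $x^*$ and $x^*+r_0e_i$ show that $r_0^2H_{ii}\le\Gamma^2$. Hadamard's inequality gives $\log\det H\le2d\log(\Gamma/r_0)$.

Each completed epoch raises $\log\det H$ by at least $(2-\log4)d\ge d/2$. So the algorithm returns within its allotted $1+4\log(\Gamma/r_0)=O(\log(d\kappa\ell))$ epochs. For large $C_0$, the exceptional events have total probability at most $1/20$.

A round costs $O(d/k)$ queries and $T=\widetilde O(d^2/\rho^2)$. This gives the stated budget.

*Step 5: the output.* In the final epoch, $\log\det H$ grows by less than $2d$. Hence $\Phi_0-\Phi_T\le3\Gamma^2/8$, and (14) for the target $x^*$ yields

$$\frac1T\sum_{j<T}G_j\le\frac{\gamma_0\rho}2 .$$

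Since $\rho\le\beta$ and $\nu/\lambda=\rho\ell/16\ge2K\rho$, we have

$$G\ge\rho\Big(\frac{D(u^*)}{4\beta}+2KA\Big).$$

By Lemma 3 and Jensen's inequality, conditionally on the run, the output satisfies

$$\mathbb E\frac{f(\hat x)}{f(\hat x)+2\epsilon}\le12\gamma_0+6\sqrt{\gamma_0}.$$

If $f(\hat x)>\epsilon$, the ratio exceeds $1/3$. This has conditional probability at most $36\gamma_0+18\sqrt{\gamma_0}<1/20$, so the total failure probability is at most $1/10$. ∎
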